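# Distributionally Robust Data Join with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a small labeled dataset and a large unlabeled dataset that also records auxiliary features. How many labels does it take to find a predictor that performs well on every distribution close to both sources in Wasserstein distance? Known guarantees for this two-anchor problem rely on Wasserstein convergence of the labeled sample, which takes exponentially many labels in the dimension.

We show that, given enough unlabeled data, $\tilde O(V/\varepsilon^2)$ labels suffice to compete with any class of pseudo-dimension $V$, on any compact metric space. For classification from sources with the same feature marginal, the comparison holds at the original radii. With shifted sources or logistic loss, it holds against a competitor that faces three times the total radius, and the factor three is optimal. The learner is necessarily improper: every method that outputs a linear model, including the original data join program, needs exponentially many labels. For classification without shift, we determine the minimax rate in both sample sizes up to logarithms. For linear classes, we also give a polynomial-time algorithm with a larger, dimension-free radius factor.

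## 1 Introduction

A clinic has outcomes for a few hundred patients. A regional registry covers far more patients and records additional measurements, but has no outcomes. The predictor will be deployed on a population that resembles both. How many outcomes does the clinic need in order to make good use of the registry?

Awasthi, Jung and Morgenstern (2022) proposed the *distributionally robust data join* for this setting. The labeled source describes $(x,y)$, and the unlabeled source describes $(x,a)$, where $a$ holds the auxiliary features. One minimizes the largest expected loss over all laws of $(x,a,y)$ whose marginals are within Wasserstein distances $r_P$ and $r_A$ of the two sources. Their paper, and much of the later work, studies how to solve this problem when the anchors are the two empirical distributions.

With few labels there is an obstacle that better optimization cannot remove. The empirical problem is feasible only if $r_A+r_P$ is at least the Wasserstein distance between the two samples of $x$ (their Theorem 3.2). With $n_P$ labels in dimension $m$, this distance is typically at least of order $n_P^{-1/m}$, even if the sources agree and the unlabeled sample is infinite. Small radii therefore seem to require exponentially many labels.

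We show that they do for methods that fit a model from the given class, and that they do not in general. We anchor the problem at the two populations and ask the learner to match the best worst-case risk in a class $\mathcal H$ of predictors $h(x,a)$. This benchmark captures the value of the auxiliary features. For example, if $y$ is an unstructured function of $x$ and $a=y$, then a small labeled sample is useless alone, while $h(x,a)=a$ is perfect.

Our learner uses the unlabeled data to project each $h\in\mathcal H$ onto the Lipschitz functions of $x$. The main step is to prove that this one projection, computed without labels, is as robust as $h$ *for every possible labeling at once*. Its worst-case risk is bounded by an ordinary risk plus a known penalty. The labels are then needed only to select among the projections.

Our results are the following.

1. **A Dimension-Free Label Bound (Theorem 3.1).** With enough unlabeled data, $\tilde O(V/\varepsilon^2)$ labels give excess worst-case risk $\varepsilon$ over a competitor facing at most three times the total radius. For classification without shift between the sources, the radii do not change. No continuity is required of $\mathcal H$ or of the conditional laws.
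2. **A Polynomial-Time Algorithm (Theorem 3.2).** For norm-bounded linear classes, local averaging followed by ordinary logistic regression uses $O(1/\varepsilon^2)$ labels, with radius factor $O(1/\varepsilon^2)$.
3. **An Exponential Cost of Proper Learning (Theorem 4.1).** A learner that outputs a linear model needs $\Omega(2^{m/2})$ labels. This holds with unlimited unlabeled data and any radius factor.
4. **Optimality (Theorems 4.2 and 4.3).** Any radius factor below three requires exponentially many labels, for every learner. The dependence of Theorem 3.1 on both sample sizes is optimal up to logarithms.

### 1.1 Related Work

**Distributionally Robust Optimization:** For a single Wasserstein ball, Lee and Raginsky (2018) and Gao (2023) obtain $n^{-1/2}$ rates. There the dual variable is a scalar. With two anchors it is a Lipschitz function, and Theorem 4.1 shows that their kind of guarantee fails for proper learners.

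Selvi et al. (2025) and Rychener et al. (2024) give the closest statistical results for intersections of balls. They calibrate the radii so that the ambiguity set contains the target, using Wasserstein concentration of each sample. Frogner et al. (2021) fix the feature marginal with unlabeled data, which corresponds to $r_A=0$ without auxiliary features. Their certificate also requires the ball around the labeled sample to contain the target. Fan, Park and Xu (2023) study duality for Wasserstein balls around overlapping marginals. Şen et al. (2026) obtain tractable upper bounds by restricting functional multipliers to affine decision rules. We know of no earlier dimension-free label bound for the excess two-anchor risk.

**Robust and Semi-supervised Learning:** For adversarial examples, Montasser, Hanneke and Srebro (2019) show that improper learning can be necessary. Attias, Hanneke and Mansour (2022) show that unlabeled data can save labels, and Ashtiani, Pathak and Urner (2023) compare with a competitor at a larger radius. In those problems the robust risk is an average of per-example losses, which is not the case here. Selecting from a cover built without labels goes back to Benedek and Itai (1991). Our collision arguments resemble those of Ben-David and Urner (2012).

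**Privileged Information:** Our predictor uses $a$ only during training, as in learning with privileged information and distillation (Vapnik and Vashist, 2009; Lopez-Paz et al., 2016). In our setting, however, $a$ and $y$ are never observed together.

**Contractive Projections:** Lemma 3.1 is an instance of a known principle from the theory of completely accretive operators (Bénilan and Crandall, 1991), with a classical analogue for isotonic regression (Robertson, Wright and Dykstra, 1988). We include its short proof. What is new is its consequence for robust risk, Lemma 3.2.

## 2 Preliminaries

### 2.1 Notations

The shared features lie in a compact metric space $(\mathcal X,d)$, the auxiliary features in a Polish metric space $(\mathcal A,d')$, and the labels in $\{\pm1\}$. For $\kappa_A,\kappa_P>0$ we use the metrics

$$d_A=d(x,x')+\kappa_A\,d'(a,a'),\qquad d_P=d(x,x')+\kappa_P|y-y'|.$$

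We write $D$ for the 1-Wasserstein distance under the relevant metric. It is jointly convex. By Kantorovich–Rubinstein duality, it equals the largest difference in expectation of a 1-Lipschitz function.

The learner receives two independent i.i.d. samples: $S_A=\{(x_i,a_i)\}_{i=1}^{n_A}$ from $P_A$, and $S_P=\{(x^P_j,y^P_j)\}_{j=1}^{n_P}$ from $P_P$. We abbreviate $n=n_A$. Let $\mu_A,\mu_P$ be the marginals on $\mathcal X$, and let $\hat\mu$ be the empirical law of $x_1,\dots,x_n$. Put

$$\delta=D(\mu_A,\mu_P),\qquad \hat w=D(\hat\mu,\mu_A),\qquad w=\mathbb E\,\hat w.$$

Thus $\delta$ is the shift between the sources, and $w$ involves only the unlabeled sample. By compactness, $w\to0$ as $n_A\to\infty$, uniformly in $\mu_A$. On $\mathbb R^n$ we use the normalized quantities $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|_1=\frac1n\sum_i|u_i|$.

We use two standard facts. Here and below, $C$ denotes an absolute constant.

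- If $\mathcal X$ is the unit ball of a norm on $\mathbb R^m$ with $m\ge3$, then $w\le Cn_A^{-1/m}$ (Boissard and Le Gouic, 2014, with covering numbers $(3/u)^m$).
- On any $n$ points, a class of $[-B,B]$-valued functions of pseudo-dimension at most $V\ge1$ has an $\varepsilon B$-cover in $\|\cdot\|_1$ of size at most $e(V+1)(4e/\varepsilon)^V$ (Haussler, 1995). By chaining, its Rademacher average is at most $CB\sqrt{V/n}$.

Classes are assumed pointwise separable, and all finite-dimensional choices are made measurably.

### 2.2 Learning a Distributionally Robust Data Join

Predictors are Borel functions $\mathcal X\times\mathcal A\to[-B,B]$. The loss is

$$\ell(t,y)=\psi(t)-yt,$$

where $\psi:\mathbb R\to\mathbb R$ is even, convex and $\Lambda$-Lipschitz with $\Lambda\le1$. The two main cases are as follows.

- **Classification error.** Take $B=\frac12$, $\psi\equiv\frac12$ and $\Lambda=0$. The value $t$ means predicting $+1$ with probability $\frac12+t$. For deterministic classifiers, pseudo-dimension is VC dimension.
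- **Logistic loss.** Take $\psi(t)=\log(2\cosh t)$ and $\Lambda=1$, so that $\ell(t,y)=\log(1+e^{-2yt})$.

The ambiguity set and the worst-case risk are

$$W(r_A,r_P)=\{Q:\ D(Q_{\mathcal X,\mathcal A},P_A)\le r_A,\ \ D(Q_{\mathcal X,\mathcal Y},P_P)\le r_P\},$$

$$R(h;r_A,r_P)=\sup_{Q\in W(r_A,r_P)}\mathbb E_Q\,\ell(h(x,a),y).$$

We assume $W(r_A,r_P)\ne\emptyset$, which implies $\delta\le r_A+r_P$. Gluing along an optimal coupling of $\mu_A$ and $\mu_P$ shows that $W(0,s)\neq\emptyset$ for all $s\ge\delta$.

We compare the learner with $\inf_{h\in\mathcal H}R(h;0,\rho)$. Since $R$ is nondecreasing in each radius, this is at least as demanding as comparing with $\inf_{h\in\mathcal H}R(h;r_A,\rho)$.

## 3 Learning with Few Labels

Section 3.1 shows that, on the unlabeled points, a Lipschitz projection is as robust as the predictor being projected. Section 3.2 transfers this to the populations and gives the main theorem. Section 3.3 treats computation. The proofs are in Appendix B.

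### 3.1 Domination by a Lipschitz Projection

For $\alpha\ge0$, define the polytope

$$K_\alpha=\{\lambda\in\mathbb R^n:\ |\lambda_i-\lambda_k|\le\alpha\,d(x_i,x_k)\ \text{ and }\ |\lambda_i|\le\alpha\kappa_P\ \text{ for all }i,k\}.$$

Let $\Pi_\alpha$ be the Euclidean projection onto $K_\alpha$. We extend each $\lambda\in K_\alpha$ to $\mathcal X$ by truncating $x\mapsto\min_i\{\lambda_i+\alpha d(x,x_i)\}$ at $\pm\max_i|\lambda_i|$. The extension is $\alpha$-Lipschitz and bounded by $\alpha\kappa_P$. Consequently,

$$(x,y)\mapsto y\lambda(x)\quad\text{is $\alpha$-Lipschitz for }d_P.\tag{1}$$

**Lemma 3.1 (Contraction).** *Let $t\in\mathbb R^n$ and $g=\Pi_\alpha t$. For every $\lambda\in K_\alpha$ and every even convex $\chi:\mathbb R\to\mathbb R$,*

$$\sum_i\chi(g_i-\lambda_i)\le\sum_i\chi(t_i-\lambda_i).$$

Taking $\lambda=0$ and $\chi(u)=(|u|-B)_+$ shows that $\Pi_\alpha$ maps $[-B,B]^n$ into itself.

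A *labeling* is a vector $\eta\in[-1,1]^n$. Let $P_\eta$ be the law of $(x_I,y)$, where $I$ is uniform on $[n]$ and $\mathbb E[y\mid I=i]=\eta_i$. The risk of a prediction vector $t$ under $\eta$ is

$$L(t,\eta)=\frac1n\sum_i\psi(t_i)-\langle\eta,t\rangle.$$

**Lemma 3.2 (Domination).** *For every $t\in\mathbb R^n$, every $\alpha\ge0$ and every labeling $\eta$, there is a labeling $\eta'$ with*

$$L(\Pi_\alpha t,\eta)\le L(t,\eta')-\alpha D(P_\eta,P_{\eta'}).$$

In words, whatever accuracy the projection gives up, an adversary who pays $\alpha$ per unit of transport could have taken from $t$ anyway. The adversary's response depends on the unknown labels, but the projection does not.

*Proof Sketch.* By duality, the adversary's value is a minimum over multipliers $\lambda\in K_\alpha$. It depends on $t$ only through $\sum_i\psi(t_i)$ and $\|t-\lambda\|_1$. We cannot afford to learn the best multiplier. By Lemma 3.1 we do not have to, because projecting increases neither quantity, whatever $\lambda$ is. ∎

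### 3.2 The Learner

We identify a predictor $h$ with the vector $(h(x_i,a_i))_{i\le n}$ when convenient.

**Lemma 3.3.** *(a) There is a labeling $\eta$ with $D(P_\eta,P_P)\le\delta+\hat w$.*

*(b) Let $\eta'$ be any labeling that depends on $S_A$, and let $s=\mathbb E\,D(P_{\eta'},P_P)$. Then $s\ge\delta$, and $\mathbb E\,L(h,\eta')\le R(h;0,s)$ for every fixed $h$.*

**Algorithm 1 (Project, then select).** The inputs are $S_A,S_P,r_A,r_P$, a radius $\rho>0$ and a precision $\varepsilon\in(0,1]$.

1. Choose an $\varepsilon B$-cover $T\subset[-B,B]^n$ of $\mathcal H$ on $S_A$, in $\|\cdot\|_1$.
2. For each $t\in T$ and each $\alpha\in\{k\varepsilon B/\rho:\ k=1,\dots,\lceil4/\varepsilon\rceil\}$, form the candidate $(g,\alpha)$, where $g=\Pi_\alpha t$ is extended to $\mathcal X$.
3. Return the function $\hat g$ from a candidate that minimizes

$$\hat F(g,\alpha)=\frac1{n_A}\sum_i\psi(g(x_i))-\frac1{n_P}\sum_jy^P_j\,g(x^P_j)+\alpha(r_P+\Lambda r_A).$$

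**Theorem 3.1.** *Suppose that $\rho\ge r_P+\Lambda r_A+2\delta$ and that the cover always has at most $N$ elements. Then*

$$\mathbb E\,R(\hat g;r_A,r_P)\le\inf_{h\in\mathcal H}R(h;0,\rho)+B\left(3\varepsilon+\sqrt{\frac{8\log(10N/\varepsilon)}{n_P}}+\frac{15\,w}{\rho}\right).$$

Taking $\varepsilon=n_P^{-1/2}$ and using Haussler's bound gives the following.

**Corollary 3.1.** *If $\mathcal H$ has pseudo-dimension at most $V\ge1$ and $n_P\ge2$, then*

$$\mathbb E\,R(\hat g;r_A,r_P)\le\inf_{h\in\mathcal H}R(h;0,\rho)+CB\left(\sqrt{\frac{V\log n_P}{n_P}}+\frac w\rho\right)$$

*for each of the following choices of $\rho>0$:*

1. *$\rho=r_P$, if $\delta=0$ and either the loss is classification error or $r_A=0$;*
2. *$\rho=r_A+r_P$, if $\delta=0$;*
3. *$\rho=3(r_A+r_P)$, in all cases.*

The geometry of $\mathcal X$ enters only through $w$, so its entire cost is paid in unlabeled examples.

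### 3.3 A Tractable Learner for Linear Classes

Let $z(x,a)$ be a feature vector with $\|z\|_2\le1$, and let $h_\theta=\theta^\top z$ with $\|\theta\|_2\le B$. After rescaling, this includes the logistic model of Awasthi et al. with bounded features and parameters.

For this class, Algorithm 1 runs in polynomial time for each fixed $\varepsilon$. Indeed, project $\theta$ onto the top $\lceil4/\varepsilon^2\rceil$ eigenvectors of the empirical second-moment matrix of $z$, and round it to an $\varepsilon B/2$-net. Each operation changes $h_\theta$ by at most $\varepsilon B/2$ in $\|\cdot\|_1$, so $N\le(5/\varepsilon)^{\lceil4/\varepsilon^2\rceil}$. The next algorithm is polynomial in $1/\varepsilon$ as well.

**Algorithm 2 (Average, then regress).** The inputs are $S_A,S_P$, a radius $\rho>0$ and $\varepsilon\in(0,\frac12]$. If $\rho\ge2\kappa_P$, return $\hat g=0$. Otherwise, set $\alpha=4/(\varepsilon\rho)$ and $u_i=z(x_i,a_i)$.

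1. While some pair satisfies $\|u_i-u_k\|_2>\max\{\varepsilon,\alpha d(x_i,x_k)\}$, replace both vectors by their midpoint.
2. Let $\Phi(x)=u_{i(x)}$, where $x_{i(x)}$ is a nearest unlabeled point to $x$.
3. Return $\hat g=\hat\theta^\top\Phi$, where $\hat\theta$ minimizes $\sum_j\ell(\theta^\top\Phi(x^P_j),y^P_j)$ over $\|\theta\|_2\le B$.

**Theorem 3.2.** *Algorithm 2 performs at most $2n_A/\varepsilon^2$ averaging steps and solves at most one convex program. If $\rho\ge(r_P+\delta+w)/\varepsilon^2$, then*

$$\mathbb E\,R(\hat g;r_A,r_P)\le\inf_{\|\theta\|_2\le B}R(h_\theta;0,\rho)+54B\varepsilon+\frac{4B}{\sqrt{n_P}}.$$

## 4 Lower Bounds

We now show that improperness, the larger radius and both error terms in Corollary 3.1 are necessary. In this section $\mathcal A=[-1,1]$, learners may be randomized, and $\psi$ is differentiable at $0$, as it is for classification error and logistic loss. The first two theorems use the one-parameter linear class

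$$\mathcal H_0=\{(x,a)\mapsto\tau a:\ 0\le\tau\le B\}.$$

The proofs are in Appendix C.

### 4.1 Proper Learners

**Theorem 4.1.** *There is $c>0$, depending only on $\psi$ and $B$, with the following property. Suppose $\mathcal X$ contains $k$ points at pairwise distance at least $\sigma$, where $0<\sigma\le\min\{\kappa_A,\kappa_P\}$. Consider a learner that knows $P_A$ and whose outputs lie in a fixed class of pseudo-dimension at most $V'\ge1$. If $n_P^2+V'\le ck$, then on some instance with $\delta=0$,*

$$\mathbb E\,R(\hat g;0,0)\ge\inf_{h\in\mathcal H_0}R\left(h;\tfrac\sigma{72},\tfrac\sigma{72}\right)+c.$$

The unit ball of any norm on $\mathbb R^m$ contains $2^m$ such points when $\sigma\le\frac12$. Hence, for large $m$, every method that returns a linear model needs $\Omega(2^{m/2})$ labels, whatever radii or regularization it uses internally. The learner is evaluated at radius zero, so no multiplicative radius factor avoids the bound. Algorithm 1 escapes it because its output class is built from the unlabeled data.

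### 4.2 The Factor Three

For $r_A=0$ and $r_P=\delta$, Theorem 3.1 competes at radius $3\delta$. No smaller multiple is possible.

**Theorem 4.2.** *For every $\beta\in[1,3)$ there is $c>0$, depending only on $\beta,\psi$ and $B$, with the following property. Let $\mathcal X$ be the unit ball of $\ell_\infty^m$, let $\kappa_P\ge1$, and let $1\le n_P\le c\,2^{m/2}$. For every learner, even one that knows $P_A$ and $\delta$, there is an instance with $\delta\ge\frac16$ on which*

$$\mathbb E\,R(\hat g;0,\delta)\ge\inf_{h\in\mathcal H_0}R(h;0,\beta\delta)+c.$$

### 4.3 The Minimax Rate

For classification error, define

$$\mathcal M=\sup_{\mathcal H}\ \inf_{\text{learners}}\ \sup_{P_A,P_P:\ \delta=0}\Big(\mathbb E\,R(\hat g;0,r)-\inf_{h\in\mathcal H}R(h;0,r)\Big),$$

where $\mathcal H$ ranges over classes of pseudo-dimension at most $V$.

**Theorem 4.3.** *Let $\mathcal X$ be the unit ball of a norm on $\mathbb R^m$ with $m\ge3$. Let $\kappa_P\ge1$, $0<r\le\frac1{64}$, $n_A\ge n_P\ge2$ and $1\le V\le\min\{n_P,(64r)^{-m}\}$. Then, for absolute constants $c,C>0$,*

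$$c\left(\sqrt{\frac V{n_P}}+\frac{\min\{1,n_A^{-1/m}/r\}}{\log^2n_A}\right)\le\mathcal M\le C\left(\sqrt{\frac{V\log n_P}{n_P}}+\min\{1,n_A^{-1/m}/r\}\right).$$

## Appendix A. Limitations

The unlabeled sample must be exponential in the dimension of the shared features in the worst case, and Theorem 4.3 shows that this is unavoidable. Labels are binary, the two samples are independent, and the classifiers we return are randomized.

We leave three questions open:

- whether a constant radius factor is achievable in time polynomial in $1/\varepsilon$;
- whether a factor below three is possible in Euclidean space, since Theorem 4.2 uses $\ell_\infty$;
- whether, for logistic loss with $\delta=0$ and $r_A>0$, one can compete at exactly the original pair of radii.

## Appendix B. Missing Details from Section 3

### B.1 Missing Details from Section 3.1

**Proof of Lemma 3.1.** By convolving with even mollifiers and passing to the limit, we may assume that $\chi$ is smooth. Then $p=\chi'$ is nondecreasing and $p(0)=0$. After multiplying $\chi$ by a positive constant, $p$ is 1-Lipschitz on an interval containing $0$ and all the numbers $g_i-\lambda_i$.

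Define $g'_i=g_i-p(g_i-\lambda_i)$. For each pair $i,k$ there is $s\in[0,1]$ with

$$p(g_i-\lambda_i)-p(g_k-\lambda_k)=s\big[(g_i-g_k)-(\lambda_i-\lambda_k)\big].$$

Thus $g'_i-g'_k=(1-s)(g_i-g_k)+s(\lambda_i-\lambda_k)$. Likewise, $g'_i$ lies between $g_i$ and $\lambda_i$. Hence $g'\in K_\alpha$.

The optimality condition $\langle t-g,g'-g\rangle\le0$ for the projection now gives $\sum_i(t_i-g_i)\,p(g_i-\lambda_i)\ge0$. By convexity,

$$\chi(t_i-\lambda_i)\ge\chi(g_i-\lambda_i)+p(g_i-\lambda_i)(t_i-g_i).$$

Summing over $i$ finishes the proof. ∎

**Proof of Lemma 3.2.** Let $v$ be $\alpha$-Lipschitz for $d_P$. The vector $\lambda_i=\frac12[v(x_i,1)-v(x_i,-1)]$ belongs to $K_\alpha$, and $\mathbb E_{P_\eta}v-\mathbb E_{P_{\eta'}}v=\langle\eta-\eta',\lambda\rangle$. By duality,

$$\alpha D(P_\eta,P_{\eta'})\le\max_{\lambda\in K_\alpha}\langle\eta-\eta',\lambda\rangle.$$

Put $g=\Pi_\alpha t$. We apply, in order, the minimax theorem on the polytopes $[-1,1]^n$ and $K_\alpha$, Lemma 3.1 with $\chi=|\cdot|$, and the bound $|\eta_i|\le1$:

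$$\begin{aligned}
\max_{\eta'}\min_{\lambda}\big[-\langle\eta',t\rangle-\langle\eta-\eta',\lambda\rangle\big]
&=\min_\lambda\big[\|t-\lambda\|_1-\langle\eta,\lambda\rangle\big]\\
&\ge\min_\lambda\big[\|g-\lambda\|_1-\langle\eta,\lambda\rangle\big]\\
&\ge-\langle\eta,g\rangle.
\end{aligned}$$

A maximizer $\eta'$ therefore satisfies $-\langle\eta,g\rangle\le-\langle\eta',t\rangle-\alpha D(P_\eta,P_{\eta'})$. Lemma 3.1 with $\lambda=0$ and $\chi=\psi$ gives $\frac1n\sum_i\psi(g_i)\le\frac1n\sum_i\psi(t_i)$. Add the two inequalities. ∎

### B.2 Missing Details from Section 3.2

**Proof of Lemma 3.3.** (a) Couple $x\sim\mu_P$ with a uniform index $I$ so that $\mathbb E\,d(x,x_I)=D(\mu_P,\hat\mu)\le\delta+\hat w$. Draw $y$ from $P_P$ given $x$, and set $\eta_i=\mathbb E[y\mid I=i]$. The pair $(x,y),(x_I,y)$ is the required coupling.

(b) Draw $S_A$, then a uniform index $I$, then $y$ with mean $\eta'_I$. Let $Q$ be the unconditional law of $(x_I,a_I,y)$. Its $(x,a)$-marginal is exactly $P_A$. Its $(x,y)$-marginal is $\mathbb E\,P_{\eta'}$, which is within $s$ of $P_P$ by convexity. So $Q\in W(0,s)$, which forces $s\ge\delta$, and

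$$\mathbb E\,L(h,\eta')=\mathbb E_Q\,\ell(h,y)\le R(h;0,s).\qquad∎$$

**Proof of Theorem 3.1.** There are at most $5N/\varepsilon$ candidates, each with $|g|\le B$ and $\alpha\le5B/\rho$. Let $F$ be $\hat F$ with the labeled average replaced by $\mathbb E_{P_P}[yg(x)]$. Let $\Delta$ be the largest value of $|\hat F-F|$ over the candidates. The candidates are independent of $S_P$, so the sub-Gaussian maximal inequality gives

$$\mathbb E\,\Delta\le B\sqrt{2\log(10N/\varepsilon)/n_P}.\tag{2}$$

*Step 1: the score bounds the worst-case risk.* Let $(g,\alpha)$ be a candidate and let $Q\in W(r_A,r_P)$. The function $\psi\circ g$ is $\Lambda\alpha$-Lipschitz, and $D(Q_{\mathcal X},\hat\mu)\le r_A+\hat w$. Together with (1), this gives

$$\mathbb E_Q\,\psi(g)\le\frac1n\sum_i\psi(g_i)+\Lambda\alpha(r_A+\hat w),\qquad-\mathbb E_Q[yg]\le-\mathbb E_{P_P}[yg]+\alpha r_P.$$

Hence $R(g;r_A,r_P)\le F(g,\alpha)+5B\hat w/\rho$. By the choice of $\hat g$,

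$$R(\hat g;r_A,r_P)\le\min F+2\Delta+5B\hat w/\rho.\tag{3}$$

*Step 2: choosing the multiplier.* Fix $h\in\mathcal H$ and let $\varphi(s)=R(h;0,s)$ for $s\ge\delta$. This function is nondecreasing, and it is concave because $D$ is convex. Its values lie within $B$ of $\mathbb E_{P_A}\psi(h)$.

Since $\rho\ge2\delta$ and $\rho>0$, the point $\rho$ is interior to the domain. So there is $\alpha^*\ge0$ with

$$\varphi(s)\le\varphi(\rho)+\alpha^*(s-\rho)\quad\text{for all }s\ge\delta.$$

Taking $s=\delta$ gives $\alpha^*\le2B/(\rho-\delta)\le4B/\rho$. Choose a grid value $\alpha\in[\alpha^*,\alpha^*+\varepsilon B/\rho]$. It does not depend on the data, and it satisfies

$$\varphi(s)+\alpha(\rho-s)\le\varphi(\rho)+\varepsilon B\quad\text{for all }s\ge\delta.\tag{4}$$

*Step 3: a good candidate.* Choose $t\in T$ with $\|t-h\|_1\le\varepsilon B$, and let $g=\Pi_\alpha t$. Take $\eta$ from Lemma 3.3(a), and then $\eta'$ from Lemma 3.2. We have

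$$\begin{aligned}
F(g,\alpha)&\le L(g,\eta)+\alpha(\delta+\hat w+r_P+\Lambda r_A)\\
&\le L(t,\eta')-\alpha D(P_\eta,P_{\eta'})+\alpha(\delta+\hat w+r_P+\Lambda r_A)\\
&\le L(h,\eta')+2\varepsilon B-\alpha D(P_{\eta'},P_P)+\alpha(\rho+2\hat w).
\end{aligned}$$

The first line uses (1). The last line uses that $L$ is 2-Lipschitz in $t$ for $\|\cdot\|_1$, the triangle inequality $D(P_\eta,P_{\eta'})\ge D(P_{\eta'},P_P)-\delta-\hat w$, and the assumption on $\rho$.

Take expectations and put $s=\mathbb E\,D(P_{\eta'},P_P)$. By Lemma 3.3(b) and (4),

$$\mathbb E\min F\le\varphi(s)+\alpha(\rho-s)+2\varepsilon B+2\alpha w\le R(h;0,\rho)+3\varepsilon B+10Bw/\rho.$$

Combine this with (2) and (3), and take the infimum over $h$. ∎

### B.3 Missing Details from Section 3.3

**Proof of Theorem 3.2.** The assumption gives $\delta+w\le\rho/4$.

Suppose first that $\rho\ge2\kappa_P$. Transporting $\mu_P$ to $\mu_A$ and replacing each label by a fair coin costs $\delta+\kappa_P\le\rho$. So every $h$ has $R(h;0,\rho)\ge\psi(0)$, which is the risk of $\hat g=0$. From now on assume $\rho<2\kappa_P$, so that $\alpha\kappa_P\ge1$.

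*The adversary can imitate the averaging.* A step with $\|u_i-u_k\|_2=\zeta$ lowers $\sum_l\|u_l\|_2^2$ by $\zeta^2/2$. This sum starts at no more than $n$, so $\sum\zeta^2\le2n$ over all steps. Since $\zeta>\varepsilon$, there are at most $2n/\varepsilon^2$ steps. Each step also satisfies $d(x_i,x_k)\le\zeta^2/(\varepsilon\alpha)$.

The final vectors are $u_i=\sum_kM_{ik}\,z(x_k,a_k)$, where $M$ is the product of the averaging matrices and is doubly stochastic. To sample from $M$, run through the steps in reverse order and exchange the two indices of each step with probability $\frac12$. A uniform index stays uniform throughout. Its expected total displacement is therefore at most

$$\frac1n\sum_{\text{steps}}d(x_i,x_k)\le\frac2{\varepsilon\alpha}=\frac\rho2.$$

Take $\eta$ from Lemma 3.3(a) and put $\eta'=M^\top\eta$. Carrying the label along this walk shows that $D(P_\eta,P_{\eta'})\le\rho/2$. Thus $\mathbb E\,D(P_{\eta'},P_P)\le\rho$.

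Write $L_\theta=L((\theta^\top u_i)_i,\eta)$. Jensen's inequality gives $L_\theta\le L(h_\theta,\eta')$. By Lemma 3.3(b), for every fixed $\theta$,

$$\mathbb E\,L_\theta\le R(h_\theta;0,\rho).\tag{5}$$

*The imputed features are stable.* At termination, for all $x$ and $i$,

$$\|\Phi(x)-u_i\|_2\le\varepsilon+\alpha d(x_{i(x)},x_i)\le\varepsilon+2\alpha d(x,x_i).$$

Since $\ell$ is 2-Lipschitz in $t$ and $\alpha\kappa_P\ge1$,

$$\big|\ell(\theta^\top\Phi(x),y)-\ell(\theta^\top u_i,y')\big|\le2B\varepsilon+4B\alpha\,d_P\big((x,y),(x_i,y')\big).$$

Hence, for every law $P$ of $(x,y)$ and every $\|\theta\|_2\le B$,

$$\big|\mathbb E_P\,\ell(\theta^\top\Phi,y)-L_\theta\big|\le2B\varepsilon+4B\alpha D(P,P_\eta).\tag{6}$$

*Conclusion.* Given $S_A$, the last step of the algorithm is empirical risk minimization for a 2-Lipschitz loss over a linear class with Rademacher average at most $B/\sqrt{n_P}$. Its expected excess risk under $P_P$ is at most $4B/\sqrt{n_P}$.

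Fix $\theta$. Apply (6) to the pairs $(\hat\theta,Q_{\mathcal X,\mathcal Y})$ for $Q\in W(r_A,r_P)$, then $(\hat\theta,P_P)$, and then $(\theta,P_P)$. This gives

$$\mathbb E\,R(\hat g;r_A,r_P)\le\mathbb E\,L_\theta+6B\varepsilon+4B\alpha(r_P+3\delta+3w)+4B/\sqrt{n_P}.$$

The third term is at most $12B\alpha\varepsilon^2\rho=48B\varepsilon$. Now use (5). ∎

## Appendix C. Missing Details from Section 4

For $b>0$, let

$$\Gamma(b)=\max_{0\le\tau\le B}\{\psi(0)-\psi(\tau)+b\tau\}.$$

This is positive because $\psi'(0)=0$. We also use that $\psi\ge\psi(0)$, that the predictor $0$ always has risk $\psi(0)$, and that all risks lie in $[\psi(0)-B,\psi(0)+2B]$.

The first two proofs compare a random instance with its average. Fix $P_A$. Let $P^\xi=\frac1k\sum_{l=1}^kP_{l,\xi_l}$ be a labeled distribution whose block parameters $\xi_1,\dots,\xi_k$ are independent, and let $\bar P=\mathbb E\,P^\xi$. Write $R^\xi$ and $\bar R$ for the corresponding risks. Write $\hat g$ and $\bar g$ for the learner's outputs on the two instances.

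Conditionally on the $n_P$ examples coming from distinct blocks, the two samples have the same law. A block repeats with probability at most $n_P^2/(2k)$. Therefore, at any fixed radii,

$$\mathbb E\,\bar R(\bar g)\ge\mathbb E\,\bar R(\hat g)-\frac{3Bn_P^2}{2k}.\tag{7}$$

### C.1 Missing Details from Section 4.1

**Proof of Theorem 4.1.** Both feature marginals are uniform on the separated points $v_1,\dots,v_k$. Draw independent uniform signs $f_l$. Under $P_A$, at $v_l$, let $a=f_l$ with probability $\frac23$ and $a=-f_l$ otherwise.

Independently, draw signs $\xi_l$ that equal $+1$ with probability $\frac23$. Under $P^\xi$, the label at $v_l$ is $f_l\xi_l$. Given $f$, the average $\bar P$ has label $f_l$ with probability $\frac23$. We apply (7) conditionally on $f$.

*No output is good on both instances.* Let $Q^\xi$ be the unique joint law with marginals $P_A$ and $P^\xi$. At $v_l$ it has $\mathbb E[y]=f_l\xi_l$ and $\mathbb E[ay]=\xi_l/3$.

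Define $\bar Q$ at $v_l$ by giving $(f_la,f_ly)$ the values $(+,+),(+,-),(-,+),(-,-)$ with probabilities $\frac7{18},\frac5{18},\frac5{18},\frac1{18}$. Its marginals are $P_A$ and $\bar P$. At $v_l$ it has $\mathbb E[y]=f_l/3$ and $\mathbb E[ay]=-\frac19$. For every $g$,

$$\mathbb E_{Q^\xi}[yg]+\mathbb E_{\bar Q}[yg]=\frac1k\sum_{b=\pm1}\sum_l\zeta_{l,b}\,g(v_l,b),\qquad\zeta_{l,b}=\frac{f_l(\xi_l+\frac13)+b(\frac{\xi_l}3-\frac19)}2.$$

For each $b$, the variables $\zeta_{l,b}$ are independent, centered and bounded by one. By symmetrization and contraction, the expected supremum of this expression over the output class is at most $CB\sqrt{V'/k}$. With (7), we obtain

$$\mathbb E\,R^\xi(\hat g;0,0)+\mathbb E\,\bar R(\bar g;0,0)\ge2\psi(0)-CB\sqrt{V'/k}-\frac{3Bn_P^2}{2k}.\tag{8}$$

*The class does better.* Extend $\lambda(v_l)=f_l\xi_l$ to a $(2/\sigma)$-Lipschitz function with values in $[-1,1]$. We have

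$$-ya\le|a-\lambda(x)|-y\lambda(x).$$

Since $\sigma\le\min\{\kappa_A,\kappa_P\}$, the two terms are $(2/\sigma)$-Lipschitz for $d_A$ and $d_P$ respectively. So on instance $\xi$, every $Q\in W(\frac\sigma{72},\frac\sigma{72})$ satisfies

$$-\mathbb E_Q[ya]\le\mathbb E_{P_A}|a-\lambda|-1+\frac1{18}=-\frac1{3k}\sum_l\xi_l+\frac1{18}.$$

The right side has mean $-\frac1{18}$. Hence the expected benchmark on the random instance is at most $\psi(0)-\Gamma(\frac1{18})$. On the averaged instance it is at most $\psi(0)$.

For $c$ small enough, (8) shows that the two expected excess risks sum to at least $\Gamma(\frac1{18})/2$. Some instance therefore has expected excess risk at least $\Gamma(\frac1{18})/4\ge c$. ∎

The conclusion also holds for logistic regression with unbounded parameters. Truncating predictions at $\pm B$ does not increase pseudo-dimension and raises the logistic loss by at most $e^{-2B}$, while $\Gamma(\frac1{18})$ does not decrease with $B$. It suffices to take $B$ to be a large constant.

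### C.2 Missing Details from Section 4.2

**Proof of Theorem 4.2.** Since $\beta<3$, we can choose $p\in(\frac12,1)$ with $\omega:=1-(\beta-1)p>0$. Let $q=\lceil4/\omega\rceil$. We take $c<2^{-q}$, so that the hypothesis on $n_P$ forces $m>2q$.

*Geometry.* We measure coordinates and costs in units of $\frac13$. A block has $2q$ sites, indexed by $s\in[2q]$. Half have sign $a(s)=+1$, and half have sign $a(s)=-1$.

The site $e_s\in\mathbb R^{2q}$ has $0$ in coordinate $s$ and $2$ elsewhere. For $s,s'$ of opposite signs, the midpoint $e_{ss'}$ has $1$ in coordinates $s,s'$ and $3$ elsewhere. Distinct sites are at distance $2$. A midpoint is at distance $1$ from its two sites and at distance $3$ from all other sites.

Appending each vector of $\{0,3\}^{m-2q}$ produces $k=2^{m-2q}$ blocks at mutual distance $3$. Changing a label costs at least $2$ units.

*Instances.* Let $P_A$ be uniform over all sites, with $a=a(s)$. The parameter $\xi_l$ selects, uniformly, one *hub* of each sign in block $l$.

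To sample from $P^\xi$, choose a block and a site $s$ uniformly, and set $y=a(s)$. With probability $1-p$, set $x=e_s$. Otherwise set $x=e_{ss'}$, where $s'$ is the hub of the opposite sign. Under $\bar P$, the index $s'$ is instead uniform among the sites of the opposite sign. In all these instances $\delta$ equals $p$ units, that is, $\delta=p/3\ge\frac16$.

*No predictor is good on both instances.* Starting from $P^\xi$, move each midpoint back to $e_s$. This gives a law $Q^\xi\in W(0,\delta)$ with $y=a$.

Starting from $\bar P$, move each midpoint on to $e_{s'}$. The sites remain uniform, so this gives a law $\bar Q\in W(0,\delta)$ with $\mathbb E[y\mid x,a]=(1-2p)a$.

Let $\pi=1/(2p)<1$. Under $\pi\bar Q+(1-\pi)Q^\xi$, the label is a fair coin at every site. Thus, for every $g$,

$$\pi\bar R(g;0,\delta)+(1-\pi)R^\xi(g;0,\delta)\ge\psi(0).\tag{9}$$

*The class does better.* Fix $\xi$ and $Q\in W(0,\beta\delta)$. Couple $(x',y')\sim P^\xi$ optimally with $(x,y)\sim Q_{\mathcal X,\mathcal Y}$. The point $x$ is a site, and we write $a(x)$ for its sign. We claim that, in our units,

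$$d_P\big((x,y),(x',y')\big)\ge\mathbf 1\{x'\text{ is a midpoint}\}+2\cdot\mathbf 1\{y\ne a(x)\text{ and }x\text{ is not a hub}\}.$$

The first indicator is always at most $d(x,x')$. Suppose the second event occurs. If $y\ne y'$, the label change pays the additional $2$. If $y=y'$, then $x$ is neither the site that generated $(x',y')$ nor a hub. In that case $d(x,x')\ge3$ when $x'$ is a midpoint, and $d(x,x')\ge2$ otherwise. This proves the claim.

Hubs have total mass $1/q$. Taking expectations gives $Q(y\ne a)\le(\beta-1)p/2+1/q$, and hence

$$\mathbb E_Q[ay]\ge\omega-2/q\ge\omega/2.$$

So the benchmark on instance $\xi$ is at most $\psi(0)-\Gamma(\omega/2)$. On $\bar P$ it is at most $\psi(0)$. By (7) and (9), the $\pi$-weighted average of the two expected excess risks is at least

$$(1-\pi)\Gamma(\omega/2)-\tfrac32Bc^24^q.$$

This exceeds $c$ when $c$ is small enough. ∎

### C.3 Missing Details from Section 4.3

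**Proof of Theorem 4.3.** The upper bound follows from Corollary 3.1(1), the bound $w\le Cn_A^{-1/m}$, and $\mathcal M\le1$. We prove the two terms of the lower bound separately, using one construction. Write

$$\operatorname{Cor}(g)=\tfrac12-R(g;0,r)=\inf_{Q\in W(0,r)}\mathbb E_Q[yg].$$

*The construction.* Given $k$, let $\sigma=\min\{8r,k^{-1/m}/8\}$ and $\gamma=\sigma/(8r)$. By a volume argument, the ball of radius $\frac14$ contains $2\sigma$-separated points $v_1,\dots,v_k$. Fix a unit vector $e$, and put

$$v'_l=v_l+\sigma e,\qquad x_+=e,\qquad x_-=(1-8r)e.$$

The $2k$ points $v_l,v'_l$ are $\sigma$-separated and lie at distance at least $\frac12$ from $x_\pm$.

The common feature marginal gives mass $\frac14$ to each of $x_\pm$ and mass $\frac1{4k}$ to each other point. At $x_\pm$ we set $y=\pm1$ and $a=0$. In pair $l$, both $a$ and $y$ are signs, with means $(q_l,\eta_l)$ at $v_l$ and $(-q_l,-\eta_l)$ at $v'_l$.

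For $s\in\{-1,0,1\}^k$, let $\lambda_s$ equal $\pm\frac12$ at $x_\pm$, $\gamma s_l/2$ at $v_l$, and $-\gamma s_l/2$ at $v'_l$. It extends to a $\frac1{8r}$-Lipschitz function bounded by $\frac12$, and $y\lambda_s(x)$ is $\frac1{8r}$-Lipschitz for $d_P$. Since $yh\ge y\lambda_s-|h-\lambda_s|$,

$$\operatorname{Cor}(h)\ge\mathbb E_{P_P}[y\lambda_s]-\mathbb E_{P_A}|h-\lambda_s|-\tfrac18.\tag{10}$$

For a bound in the other direction, let $U$ be a set of at most $k/2$ pairs. The adversary acts as follows.

- In each pair of $U$, it sends every example to a uniformly random point of that pair and attaches $a$ independently. The labels there become fair coins, at cost $\sigma|U|/(4k)\le r$.
- It spends the remaining budget $r'$ on moving mass $r'/(16r)$ in each direction between $x_+$ and $x_-$. These two points then contribute at most $\frac14-r'/(8r)$ to $\mathbb E[yg]$.
- In the other pairs, it moves nothing and uses any chosen coupling of $a$ and $y$.

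Writing $\mathbb E_l$ for expectation within pair $l$ under that coupling, we get

$$\operatorname{Cor}(g)\le\frac18+\frac{\gamma|U|}{4k}+\frac1{2k}\sum_{l\notin U}\mathbb E_l[yg].\tag{11}$$

*The labeled term.* Take $k=V$, so that $\gamma=1$. The class $\mathcal H=\{\lambda_s:s\in\{\pm1\}^k\}$ has $2^V$ elements, and hence pseudo-dimension at most $V$. Draw $s$ uniformly from $\{\pm1\}^k$. Set $q_l=0$ and $\eta_l=\varepsilon s_l$, where $\varepsilon=\frac12\sqrt{V/n_P}$. By (10), $\operatorname{Cor}(\lambda_s)\ge\frac18+\frac\varepsilon4$.

Apply (11) with $U=\emptyset$ and $a$ independent of $y$. Then $\mathbb E_l[y\hat g]=\varepsilon s_lG_l$, where $G_l\in[-\frac12,\frac12]$ depends only on $\hat g$.

Flipping $s_l$ changes the law of the data by Kullback–Leibler divergence at most $3n_P\varepsilon^2/(2k)=\frac38$. By Pinsker's inequality, the total variation distance is at most $\frac12$, so $\mathbb E[s_lG_l]\le\frac14$. Thus $\mathbb E\operatorname{Cor}(\hat g)\le\frac18+\frac\varepsilon8$, and $\mathcal M\ge\varepsilon/8$.

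*The unlabeled term.* We use the following fact (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). For every integer $J\ge1$, there are random variables $Z_0,Z_1\in[-1,1]$ with the same first $J$ moments and

$$\mathbb E|Z_1|-\mathbb E|Z_0|\ge c_0/J,$$

where $c_0>0$ is absolute.

Let $\bar z=\frac12(\mathbb E|Z_0|+\mathbb E|Z_1|)$ and $p=3/(7-\bar z)\in[\frac37,\frac12]$. Under prior $b\in\{0,1\}$, let $\xi$ equal $(Z_b-3)/4$ with probability $p$, and $1$ otherwise. The two laws of $\xi$ share their first $J$ moments, and

$$\mathbb E^{(b)}\left|\tfrac34+\xi\right|-1=(2b-1)\omega,\qquad\omega=\frac p8\big(\mathbb E|Z_1|-\mathbb E|Z_0|\big)\in\left[\frac{3c_0}{56J},\frac1{16}\right].$$

Take $k=\lceil16n/\omega\rceil$. Independently for each pair, set $(q_l,\eta_l)=f_l\cdot(\frac34,\xi_l)$, where $f_l$ is a uniform sign and $\xi_l$ is an independent copy of $\xi$.

Let $\mathcal H=\{h_0,h_1\}$. Both functions equal $\pm\frac12$ at $x_\pm$. Elsewhere, $h_0=0$ and $h_1=\gamma a/2$. Apply (10) to $h_0$ with $s=0$, and to $h_1$ with $s_l\in\{\pm1\}$ the sign of $q_l+\eta_l$:

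$$\operatorname{Cor}(h_0)\ge\frac18,\qquad\operatorname{Cor}(h_1)\ge\frac18+\frac\gamma{4k}\sum_l\big(|q_l+\eta_l|-1\big).$$

So the expected values of $\max_{h\in\mathcal H}\operatorname{Cor}(h)$ under the two priors sum to at least $\frac14+\gamma\omega/4$.

Now apply (11), with $U$ the set of pairs hit by either sample. Then $|U|\le2n\le k\omega/8$. At every point of the remaining pairs, use the coupling that minimizes $\mathbb E[ay]$. The minimum equals $|q_l+\eta_l|-1$.

Given the data, the parameters outside $U$ still follow their prior. After averaging over them, each such point has $\mathbb E[y]=0$ and $\mathbb E[ay]=(2b-1)\omega$. Therefore

$$\mathbb E^{(b)}\operatorname{Cor}(\hat g)\le\frac18+\frac{\gamma\omega}{32}+(2b-1)\,\omega\,\mathbb E^{(b)}G,$$

where

$$G=\frac1{8k}\sum_{l\notin U}\ \sum_{x\in\{v_l,v'_l\}}\big(\hat g(x,1)-\hat g(x,-1)\big)\in\left[-\tfrac14,\tfrac14\right].$$

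The statistic $G$ depends only on the data and the learner's coins. Let $\mathrm{TV}$ be the total variation distance between the laws of the data under the two priors. The two expected excess risks then sum to at least

$$\frac{\gamma\omega}4-\frac{\gamma\omega}{16}-\frac\omega2\,\mathrm{TV}.$$

It remains to bound $\mathrm{TV}$. The sampled locations have the same law under both priors. Given those locations and $f_l$, the likelihood in a pair with $j$ labeled examples is a polynomial of degree at most $j$ in $\xi_l$. The two laws thus agree unless some pair receives more than $J$ labeled examples. Hence

$$\mathrm{TV}\le k(n/k)^{J+1}\le n2^{-J}.$$

We have $k=O(nJ)$ and $\gamma\ge1/k$. Choosing $J=\lceil C\log n\rceil$ with $C$ large gives $\mathrm{TV}\le\gamma/8$, and so $\mathcal M\ge\gamma\omega/16$. Finally,

$$\gamma=\min\left\{1,\frac{k^{-1/m}}{64r}\right\}\ge\frac cJ\min\left\{1,\frac{n^{-1/m}}r\right\},\qquad\omega\ge\frac cJ.$$

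This gives the unlabeled term. Since $\mathcal M$ is at least each of the two bounds, it is at least their average. ∎
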